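# Self-oscillations in discrete-time relay feedback systems without a unimodality assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a relay in negative feedback with a delay $P_d$ and a stable discrete-time linear system whose impulse response is strictly decreasing. Tong, Grussler and Chong bounded the periods of its unimodal self-oscillations. We bound the mean period of oscillations with any number of peaks, provided that the relay output vanishes only at single samples between opposite signs. For the ideal relay the new upper bound is sharp. If the impulse response is also convex, we prove that every oscillation with nonvanishing relay output and mean period at least $P_d$ is unimodal and half-wave symmetric. For the ideal relay such oscillations then always exist, and their periods form an explicit block of consecutive even numbers between $2P_d$ and $4P_d-2$. Under strict convexity and finitely many nondegeneracy conditions, a two-valued relay that once holds its value for $P_d$ samples locks onto one of these oscillations in finite time.

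## I. Introduction

Relay autotuning identifies a plant from the oscillation produced by a relay in the feedback path [4]. The method presumes that the loop settles into a symmetric oscillation with one peak per period. In continuous time, such oscillations are found from Tsypkin's switching conditions [5], and criteria for their global stability are given in [6], [7]. For delayed relay equations of low order, solutions have been classified by the frequency of their zeros [8], [9].

The discrete-time problem was taken up by Tong, Grussler and Chong [1], using total positivity. Their plant is a delay $P_d$ in series with a strictly decreasing impulse response $g_0$. Let $P_s$ be the least number of initial samples that carry more than half the mass of $g_0$. By [1, Thm. 3], a *unimodal* self-oscillation of period $P\ge P_d$, with zeros only at single samples between opposite signs, satisfies
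$$2P_d\le P\le 2(P_d+P_s).$$
If $g_0$ is convex and $P_d>1$, then also $P\le 4P_d+2$ [1, Cor. 2]. The same bounds were later obtained for relays with a dead zone [2], and amplitude bounds appear in [3]. In [1], [2] unimodality is a hypothesis, existence is conditional, and convergence is not addressed. Both papers leave oscillations of higher variation open.

We improve these results in four ways.

1. The period bounds extend to any number of peaks and to short periods, under the same condition on zeros. For the ideal relay, $2(P_d+P_s)$ becomes $2(P_d+P_s-1)$, which is attained for all $P_d$ and $P_s$ (Theorem 1).
2. For convex $g_0$, the bound $4P_d+2$ becomes the sharp bound $4P_d-2$, with or without a dead zone. For the ideal relay, a unimodal oscillation of period at least $2P_d$ then always exists (Theorem 2).
3. For convex $g_0$, unimodality becomes a conclusion. If the relay output never vanishes and the mean period is at least $P_d$, then the relay output is a symmetric square wave (Theorem 3). This is our main result, and it fails without convexity.
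4. For strictly convex, nondegenerate $g_0$, a two-valued relay locks onto such a square wave in finite time once it has held its value for $P_d$ samples (Theorem 4).

Theorem 1 adapts the counting of sign changes that is familiar from delay equations [8], [10]. The other results rest on a comparison principle for the running sum of the relay output. It uses the classical decomposition of a convex sequence into triangular ones.

Sections II and III fix the notation and the problem. Section IV introduces the comparison principle. Section V contains the main results and examples, and Section VI concludes. The proofs are collected in the appendix.

## II. Preliminaries

### A. Notations

We mostly follow [1].

*1) Sets:* For integers $k,l$, let $(k:l):=\{i\in\mathbb Z:k\le i\le l\}$.

*2) Sequences:* A *run* of a sequence is a maximal interval on which it is constantly $1$ or constantly $-1$. For $N\ge1$, the *triangular wave* and the *square wave* of period $2N$ are
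$$W_N(t):=\operatorname{dist}(t,2N\mathbb Z),\qquad \psi_N(t):=W_N(t)-W_N(t-1).$$
Thus $\psi_N=1$ on $(1:N)$, $\psi_N(t+N)=-\psi_N(t)$, and $W_N(t)+W_N(t+N)=N$.

*3) Functions:* The indicator of a set $\mathcal A$ is $\mathbb 1_{\mathcal A}$. For $\chi_0\ge0$, the relay $\operatorname{rel}(x)$ equals $1$ for $x>\chi_0$, $-1$ for $x<-\chi_0$, and $0$ otherwise. The *ideal relay* is the case $\chi_0=0$.

### B. Linear Time-Invariant Systems

A causal system $G_0(z)=\sum_{k\ge0}g_0(k)z^{-k}$ with summable $g_0$ maps a bounded input $s$ to
$$y(t)=\mathcal C_{g_0}(s)(t):=\sum_{k\ge0}g_0(k)s(t-k).$$
Its response to the square wave is denoted by $h_N:=\mathcal C_{g_0}(\psi_N)$. For $L\ge1$, put
$$c_L:=g_0(L-1)-2g_0(L)+g_0(L+1).$$
We call $g_0$ *convex* if all $c_L\ge0$, and *strictly convex* if all $c_L>0$.

## III. Problem Statement

For a delay $P_d\ge1$, we study the loop
$$s=\operatorname{rel}(u),\qquad y=\mathcal C_{g_0}(s),\qquad u(t)=-y(t-P_d).\tag{1}$$
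The following assumption from [1] is in force throughout.

**Assumption 1.** The sequence $g_0$ is summable, positive and strictly decreasing on $\mathbb Z_{\ge0}$.

Let
$$P_s:=\min\Big\{t\ge1:\ \sum_{k<t}g_0(k)>\sum_{k\ge t}g_0(k)\Big\}.$$

**Definition 1.** A *self-oscillation* is a nonconstant periodic solution $u$ of (1) on $\mathbb Z$. Given a period $P$, let $q$ be the number of positive runs of $s$ per period and $P_z$ the number of its zeros per period. We call $P/q$ the *mean period*. The oscillation is

- *regular* if $s(t)=0$ implies $s(t-1)s(t+1)=-1$;
- *zero-free* if $P_z=0$;
- *slow* if $P/q\ge P_d$.

The oscillations treated in [1], [2] are regular with $q=1$. For them, being slow is the hypothesis $P\ge P_d$ of [1, Thm. 3]. We ask what can happen when $q$ is arbitrary.

## IV. Self-oscillations via walks

For $N\ge P_d$, define
$$\alpha(N):=h_N(N-P_d+1),\qquad \beta(N):=h_N(N-P_d),$$
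$$\mathcal N:=\{N\ge P_d:\ \beta(N)<0<\alpha(N)\}.$$
The last item below is the discrete form of Tsypkin's condition. Its case $N=P_d$ is in [1, Thm. 3].

**Lemma 1.** *Let $s:\mathbb Z\to[-1,1]$ and $y=\mathcal C_{g_0}(s)$. Items (i) and (ii) also hold with all signs reversed.*

*(i) If $s(t)=1$, then $y(t)\ge y(t-1)$. The inequality is strict unless $s(\tau)=1$ for all $\tau\le t$.*

*(ii) If $s=1$ on $(t-P_s+1:t)$, then $y(t)>0$.*

*(iii) The sequence $h_N$ is strictly increasing on $(0:N)$, and $h_N(0)<0$. For $\chi_0=0$ and $N\ge P_d$, the wave $\psi_N$ is the relay output of a self-oscillation if and only if $N\in\mathcal N$. In that case $h_N$ has no zero.*

For the rest of this section, let $g_0$ be convex. Summing twice gives $g_0(k)=\sum_{L>k}(L-k)c_L$. In particular, infinitely many $c_L$ are positive. If $X$ is a running sum of $s$, that is, $X(t)-X(t-1)=s(t)$, then
$$y(t)=\sum_{L\ge1}c_L\,y_L(t),\qquad y_L(t):=\sum_{k=0}^{L}\big(X(t)-X(t-k)\big).\tag{2}$$
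The series converges absolutely, since $\sum_L c_LL(L+1)/2=\sum_kg_0(k)$.

**Definition 2.** A *walk* is an integer sequence $X$ with increments $s(t)\in\{-1,1\}$. Its local maxima are *peaks*, its local minima are *troughs*, and its *output* is $y=\mathcal C_{g_0}(s)$. A walk is *$N$-dominated* if $X\le N$ and every trough has height at most $0$. In such a walk, peaks of height $N$ and troughs of height $0$ are *tight*. Two consecutive extrema that are both tight form a *tight pair*.

The next lemma compares a dominated walk with $W_N$.

**Lemma 2.** *Let the restriction of a walk $X$ to times $\le t$ be $N$-dominated.*

*(i) For $\tau\le t$ and $k\ge0$, we have $X(\tau)+X(\tau-k)\le\max\{k,2N-k\}$.*

*(ii) Let $\phi\in(0:2N-1)$ and $X(t)=W_N(\phi)$. If $0<\phi<N$, assume also that $s(t)=1$. Put*
$$D(L):=\sum_{k=0}^{L}\big(W_N(\phi-k)-X(t-k)\big),$$
*with $D(L):=0$ for $L<0$. Then $D(L)\ge D(L-2N)\ge0$ for all $L$, and*
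$$y(t)=h_N(\phi)+\sum_{L\ge1}c_LD(L)\ \ge\ h_N(\phi).\tag{3}$$

Call a walk *admissible* if every trough lies between two peaks and consecutive extrema are at least $P_d$ apart in time. The following lemma will force the closed loop to produce a tight pair.

**Lemma 3.** *Let $X$ be an admissible $N$-dominated walk with no tight pair. Suppose that it has a tight peak at time $\sigma$, and that the next tight extremum is a trough at time $\sigma'$. Then $N>P_d$ and*
$$y(\sigma-P_d)+y(\sigma'+1-P_d)\ \ge\ c_{N-P_d+1}\ \ge\ 0.$$

## V. Main Results

We first bound the periods under Assumption 1 alone. For convex impulse responses, we then treat existence, unimodality and convergence in turn.

### A. Period bounds for any number of peaks

**Theorem 1.** *For every regular self-oscillation of (1), the integer $\kappa:=\lceil 2qP_d/P\rceil$ is odd, and*
$$2qP_d\le\kappa P\le 2q(P_d+P_s-1)+P_z,\qquad(\kappa-1)P\le2q(P_d-1).\tag{4}$$
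*If $\chi_0=0$, the term $P_z$ can be omitted. In particular, $\kappa=1$ exactly when the oscillation is slow, and every slow regular self-oscillation with an ideal relay satisfies*
$$2P_d\le P/q\le2(P_d+P_s-1).$$

Since $P_z\le2q$, the case $q=\kappa=1$ contains the period bounds of [1, Thm. 3] and [2, Thm. 4].

**Example 1 (sharpness).** Let $\chi_0=0$, $m\ge1$ and $g_0(k)=\mathbb 1_{(0:2m-2)}(k)+2^{-k-2}$. Then $P_s=m$. If all runs of a $\pm1$ sequence have length at least $m$, then any sum of $2m-1$ consecutive samples has the sign of the middle sample. The geometric term contributes at most $1/2$ in modulus. Hence $h_N(t)$ has the sign $\psi_N(t-m+1)$ for $N\ge m$.

For $N=P_d+m-1$, this sign is $-\psi_N(t+P_d)$. So the period $2(P_d+P_s-1)$ occurs for every pair $(P_d,P_s)$.

### B. Existence and periods under convexity

**Theorem 2.** *Let $g_0$ be convex.*

*(i) For any $\chi_0\ge0$, every regular self-oscillation with $q=1$ satisfies*
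$$(2\kappa-1)P\le4P_d-2.$$

*(ii) The set $\mathcal N$ is a nonempty interval of integers, and*
$$\mathcal N\subseteq\big(P_d:\min\{2P_d-1,\ P_d+P_s-1\}\big).$$
*In particular, for the ideal relay a slow, zero-free, unimodal self-oscillation exists.*

**Corollary 1.** *Let $G_0(z)=\sum_{i=1}^n k_iz/(z-p_i)$ with $k_i>0$ and $p_i\in(0,1)$. Then $\mathcal N$ has one or two elements, and*
$$h_N(j)=\sum_{i=1}^n\frac{k_i}{1-p_i}\Big(1-\frac{2p_i^{\,j}}{1+p_i^N}\Big),\qquad j\in(0:N).\tag{5}$$

**Example 2 (sharpness).** Let $G_0(z)=z/(z-p)$. By (5), an integer $N\ge P_d$ belongs to $\mathcal N$ if and only if
$$N-P_d<\frac{\log\big((1+p^N)/2\big)}{\log p}<N-P_d+1.$$
The middle term tends to $0$ as $p\to0$ and to $N/2$ as $p\to1$. Hence every even period from $2P_d$ to $4P_d-2$ occurs for some $p$.

For $p=0.9$ and $P_d=8$, one finds $\mathcal N=\{11,12\}$. The period $30$ plotted for these data in [1, Fig. 4] therefore does not occur. It is also excluded by Theorem 1, because $P_s=7$.

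### C. Unimodality of slow zero-free oscillations

We now come to the main result.

**Theorem 3.** *Let $g_0$ be convex and $\chi_0\ge0$. The relay output of every slow zero-free self-oscillation is a time shift of $\psi_N$ for some $N\in\mathcal N$. Hence $u$ is unimodal, $u(t+N)=-u(t)$, and the least period $2N$ satisfies*
$$2P_d\le2N\le\min\{4P_d-2,\ 2(P_d+P_s-1)\}.$$

For the ideal relay and convex $g_0$, the slow zero-free self-oscillations are thus in bijection with $\mathcal N$, up to time shifts. For parallel first-order lags there are exactly one or two. The next two examples, both with $\chi_0=0$, show that neither convexity nor slowness can be dropped.

**Example 3 (convexity is needed).** Fix $P_d\ge1$ and $q\ge2$, and put $P=2qP_d+2$. Let one period of $s$ consist of two runs of length $P_d+1$ followed by $2q-2$ runs of length $P_d$, with alternating signs. Take
$$g_0(k)=\mathbb 1_{(0:1)}(k)+\tfrac1P\big(\mathbb 1_{(0:P-2P_d)}(k)+2^{-k-2}\big),$$
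so that $P_s=2$. Because of the run lengths, $s(t)+s(t-1)$ is either $0$ or $-2s(t+P_d)$. Because $s$ has mean zero,
$$\sum_{k=0}^{P-2P_d}s(t-k)=-\sum_{i=1}^{2P_d-1}s(t+i).$$
As in Example 1, this is a nonzero integer of sign $-s(t+P_d)$. Hence $s(t+P_d)y(t)<0$ for all $t$.

We obtain a slow zero-free self-oscillation with $q$ peaks and least period $2qP_d+2$. So under Assumption 1 alone, $P_d$ and $P_s$ bound the mean period but not the least period. The rectangular kernels used here and in Example 1 are instances of the symmetric memories studied in [11].

**Example 4 (slowness is needed).** For $g_0(k)=p^k$ with $0<p<1/2$, we have $P_s=1$. By Lemma 1(ii), every $\pm1$ sequence with $s(t+P_d)=-s(t)$ is the relay output of a self-oscillation. For $P_d=4$, the pattern $(+,+,-,+,-,-,+,-)$ has least period $8$ and $q=3$.

### D. Locking in finite time

**Definition 3.** Let $s:\mathbb Z\to[-1,1]$, $y=\mathcal C_{g_0}(s)$ and $u(t)=-y(t-P_d)$. We call $s$ a *slow trajectory* if

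- $s(t)\in\{-1,1\}$ and $s(t)u(t)\ge0$ for all $t\ge0$, and
- $s$ is constantly $1$, or constantly $-1$, at some $P_d$ consecutive times $t\ge-P_d$.

The past is otherwise arbitrary. The first condition covers a two-valued relay with any rule at $u=0$. It also covers the ideal relay along trajectories on which $u$ does not vanish.

**Theorem 4.** *Let $g_0$ be strictly convex, and assume that*
$$\alpha(N)\beta(N)\ne0\quad\text{for all }N\in(P_d:P_d+P_s-1).\tag{6}$$
*Then for every slow trajectory there are $N\in\mathcal N$ and $\tau\in\mathbb Z$ such that $s(t)=\psi_N(t-\tau)$ for all large $t$. Consequently, $u(t)+h_N(t-\tau-P_d)\to0$.*

**Remark 1.** Suppose that the loop starts from rest and that the relay outputs $1$ for $u\ge0$ and $-1$ for $u<0$. Then $s=1$ on $(0:P_d-1)$, so the trajectory is slow. Parallel first-order lags have strictly convex impulse responses. For a single lag with a rational pole in $(0,1)$, condition (6) follows from (5) and the rational root theorem.

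## VI. Conclusion

The period bounds of [1], [2] extend to regular oscillations with any number of peaks, with a sharp constant for the ideal relay. For convex impulse responses, every slow zero-free oscillation is unimodal, and for the ideal relay these oscillations are listed by a nonempty interval $\mathcal N$. Under strict convexity and (6), they attract all slow trajectories. We have not determined whether unimodality is also forced for slow regular oscillations with zeros. Oscillations that remain in a dead zone for several consecutive samples are not covered either.

## Appendix

Throughout the appendix, $d:=P_d$.

### A. Proof of Lemma 1

Item (i) follows from
$$y(t)-y(t-1)=\sum_{k\ge1}\big(g_0(k-1)-g_0(k)\big)\big(s(t)-s(t-k)\big).$$
Item (ii) follows from the definition of $P_s$.

By (i), $h_N$ is strictly increasing on $(0:N)$. Since $h_N(t+N)=-h_N(t)$, we get $h_N(0)<0$. For $\chi_0=0$, the wave $\psi_N$ solves (1) if and only if $\psi_N(t+d)h_N(t)<0$ for $t\in(1:N)$. This says that $h_N<0$ on $(1:N-d)$ and $h_N>0$ on $(N-d+1:N)$, which is equivalent to $N\in\mathcal N$. ∎

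### B. Proof of Lemma 2

(i) If $X(\rho)\le0$ for some $\rho\in(\tau-k:\tau)$, then $X(i)\le|i-\rho|$ at both endpoints. The sum is then at most $k$. Otherwise the interval contains no trough, so $X$ rises to a maximum $H\le N$ and then falls. The sum is then $2H-k\le2N-k$.

(ii) Let $\delta_k:=W_N(\phi-k)-X(t-k)$. By (i), two values of $X$ at distance $N$ sum to at most $N$. Hence
$$\delta_k+\delta_{k+N}\ge0\qquad(k\ge0).$$

Moreover, $\delta_k\ge0$ for $k\in(0:N)$, as the following two cases show.

- Let $\phi<N$. Then $X(t-\phi)=0$, because no trough has positive height. So $X(t-k)\le|k-\phi|=W_N(\phi-k)$.
- Let $\phi\ge N$ and $x:=X(t)$. Then $W_N(\phi-k)=\min\{x+k,\,2N-x-k\}$. The first term bounds $X(t-k)$ because the increments are $\pm1$. The second bounds it by (i).

The difference $D(L)-D(L-2N)$ is the sum of $\delta_k$ over $k\in(\max\{0,L-2N+1\}:L)$. This range splits into pairs $\{k,k+N\}$ and single indices below $N$. So the difference is nonnegative, and $D\ge0$ follows by induction. Finally, (3) follows by applying (2) to $X$ and to $W_N$. ∎

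### C. Proof of Lemma 3

The extrema adjacent to $\sigma$ are not tight, so $X(\sigma\pm k)=N-k$ for $k\in(0:N+1)$. The peak preceding $\sigma'$ is not tight either, so its height lies in $(d:N-1)$. In particular, $N>d$. Put
$$t:=\sigma-d,\qquad t^*:=t+N+1,\qquad t':=\sigma'+1-d.$$
Then $X(t)=N-d$ and $X(t^*)=X(t')=d-1$. Also $s(t)=1$ and $s(t^*+1)=s(t')=-1$. By (2),
$$y_L(t)+y_L(t')=(L+1)(N-1)-R(L),\qquad R(L):=\sum_{k=0}^L\big(X(t-k)+X(t'-k)\big).$$
It suffices to prove $R(L)\le(L+1)(N-1)$ for all $L$, with strict inequality for $L=N-d+1$.

*Step 1: comparison of $t$ with $t^*$.* Let $Y(\tau):=X(\tau)+X(\tau+N+1)-(N-1)$, which is an even integer. We claim that
$$\sum_{\tau=a}^{t}Y(\tau)\le0\qquad\text{for all }a\le t.\tag{7}$$

Suppose that $\tau\le t$ and $Y(\tau)>0$. The proof of Lemma 2(i), with $k=N+1$, shows that $Y(\tau)=2$ and that $X(i)=|i-\rho|$ on $(\tau:\tau+N+1)$ for some $\rho$ in this interval. Since $X\le N$, the point $\rho$ is interior, so it is a tight trough.

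Both peaks adjacent to $\rho$ have height at most $N-1$. Let $M$ be the height of the later one. Then $\rho-\tau\le N-1$ and $\tau+N+1-\rho\le M$. Therefore
$$j:=\tau+N-1-\rho\in(0:M-2).$$
We have $X(\rho+j)=j$. Domination gives $X(\rho+2M)=0$. Hence
$$X(\rho+j)+X(\rho+j+N+1)\le j+|j+N+1-2M|\le N-3,$$
that is, $Y(\tau+N-1)\le-2$.

Next, $\rho<\sigma$, because $\tau<\sigma$, $s(\sigma)=1$ and $X$ descends on $(\tau:\rho)$. The ascent starting at $\rho$ ends in a peak that is not tight. It therefore precedes the ascent containing $t$, and $\tau\le\tau+N-1<t$. So every positive term in (7) equals $2$ and is offset by its own term $Y(\tau+N-1)\le-2$ in the same sum. This proves (7).

*Step 2: the segment from $t^*$ to $t'$.* The number $K:=t'-t^*$ is positive and even. Let $Z$ be the $K$-periodic walk that equals $X+1$ on $(t^*:t')$. No extremum arises at the junctions, since $s(t^*+1)=s(t')=-1$. No extremum of $X$ strictly between $t^*$ and $t'$ is tight. Hence $Z$ is $N$-dominated.

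Write $K=2Nn+2r$ with $0\le r<N$. By Lemma 2(i), any $2N$ consecutive values of an $N$-dominated walk sum to at most $N^2$. By the same lemma with $k=r$, any $2r$ consecutive values sum to at most $r(2N-r)$. So any $K$ consecutive values of $X$ sum to at most $nN^2+r(2N-r)$.

If $\rho$ is a trough of $Z$, then the values of $Z$ on $(\rho-r+1:\rho+r)$ sum to at most $r^2$. A full period of $Z$ therefore sums to at most $nN^2+r^2$. The two bounds add up to $KN$. Consequently, for every interval $I$ of $K$ consecutive times,
$$\sum_{i\in I}X(i)+\sum_{k=0}^{K-1}X(t'-k)\le K(N-1).\tag{8}$$

*Step 3: conclusion.* For $L\ge K$,
$$R(L)=\sum_{k=0}^{L-K}\big(X(t-k)+X(t^*-k)\big)+\sum_{k=L-K+1}^{L}X(t-k)+\sum_{k=0}^{K-1}X(t'-k).$$
This is at most $(L+1)(N-1)$ by (7) and (8).

For $L<K$, apply Lemma 2(ii) to $X$ at $t$ with $\phi=N-d$, and to $Z$ at $t'$ with $\phi=2N-d$. The two triangular waves add up to $N$ at every sample. Hence $R(L)+(L+1)\le(L+1)N$.

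Finally, let $L=N-d+1$. For $k\in(0:L)$ we have $X(t-k)=N-d-k$ and $X(t'-k)\le d-1+k$. The last inequality is strict for $k=L$, because the descent through $t'$ starts below height $N$. ∎

### D. Proof of Theorem 1

Enumerate the runs of $s$ as $(a_n:b_n)$, $n\in\mathbb Z$, where run $n$ has sign $(-1)^n$. Regularity gives $z_n:=a_n-b_{n-1}-1\in\{0,1\}$. Increasing $n$ by $2q$ shifts a run by $P$. Put $v(t):=\operatorname{rel}(y(t))=-s(t+d)$.

By Lemma 1(i), $(-1)^ny$ increases on $(a_n-1:b_n)$. Choose $e_n\in\{b_n,a_{n+1}-1\}$ to maximize $(-1)^ny$, taking $b_n$ in case of a tie. Then $(-1)^ny$, and hence $(-1)^nv$, is nondecreasing on $(e_{n-1}:e_n)$.

The total variation of $v$ over a period equals that of $s$, which is $4q$. Each of the $2q$ monotone pieces contributes at most $2$, so each contributes exactly $2$. Thus $v(e_n)=(-1)^n$, and the times $e_{n-1}+d$ and $e_n+d$ lie in consecutive runs of $s$. Hence there is an odd integer $\kappa$ with
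$$a_{n+\kappa}\le e_n+d\le b_{n+\kappa}\qquad\text{for all }n.$$

It follows that $b_{n+\kappa}-b_n\ge d$ and $a_{n+\kappa}-a_{n+1}\le d-1$. Summing over $n\in(1:2q)$ gives $\kappa P\ge2qd$ and $(\kappa-1)P\le2q(d-1)$. In particular, $\kappa=\lceil2qd/P\rceil$.

For the remaining bound, let $t:=a_n+P_s-1$. If $e_n\le t$, then $a_{n+\kappa}\le t+d$. Otherwise $t\le b_n$, and Lemma 1(ii) gives $(-1)^ny(t)>0$. Since $t\in(e_{n-1}:e_n)$, the time $t+d$ then lies in run $n+\kappa$ or is the zero just before that run. The second alternative is impossible if $\chi_0=0$. In all cases,
$$a_{n+\kappa}-a_n\le d+P_s-1+z_{n+\kappa},$$
where the last term can be omitted if $\chi_0=0$. Summation completes the proof of (4).

Finally, (4) gives $P/q\ge2d$ if $\kappa=1$, and $P/q\le d-1$ if $\kappa\ge3$. ∎

### E. Proof of Theorem 2

(i) The positive and negative runs have equal length. This is the sign-symmetry of [1, Thm. 1] and [2, Thm. 2], and we include a short version of their argument.

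Suppose that the negative runs have length $n$ and the positive runs are longer. A shift by $n+1$ in either direction maps each negative run into a positive one. So the periodic sequence $s(t)+s(t+n+1)$ is nonnegative and has positive mean. Then $u(t)+u(t+n+1)<0$ for all $t$. As the relay is odd and nondecreasing, this gives $s(t)+s(t+n+1)\le0$ for all $t$, a contradiction. The opposite case is symmetric.

Let $(1:H)$ be a positive run, and let $X$ be the running sum of $s$ with $X(0)=0$. Then $X$ is $P$-periodic. Put $\gamma:=2H+1$ if $s(H+1)=0$, and $\gamma:=2H$ otherwise. The value $X(t)$ is a nonincreasing function of the distance from $t$ to $\gamma/2+P\mathbb Z$. In particular, $X(\gamma-t)=X(t)$ and $s(\gamma+1-t)=-s(t)$. For $j\in(0:H)$, formula (2) gives
$$y_L(j)-y_L(\gamma-j)=\sum_{k=0}^L\big(X(j+k)-X(j-k)\big).$$
The summand is odd and $P$-periodic in $k$. It is nonnegative for $0\le k\le P/2$, because $0\le\gamma/2-j\le P/2$. So all these sums are nonnegative, and $y(j)\ge y(\gamma-j)$. Applying the relay yields
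$$s(j+d)+s(j+1-d)\le0\qquad\text{for }j\in(0:H).$$

If $H\ge2d-1$, the choices $j=d$ and $j=d-1$ give $s(2d)=s(0)=-1$. Then $H=2d-1$, there are no zeros, and $P=4d-2$. Otherwise $P\le2H+2\le4d-2$.

By periodicity, $u$ also solves (1) with the delay $d':=d-(\kappa-1)P/2$, and $d'\ge1$ by (4). Hence $P\le4d'-2$, which is the claim.

(ii) Let $N\ge d$. The walk $W_{N+1}-1$ is $N$-dominated, so (3) gives $h_{N+1}(j+1)\ge h_N(j)$ for $j\in(0:N)$. Thus $\alpha$ and $\beta$ are nondecreasing, and $\mathcal N$ is an interval.

The walk $W_N$ is $(N+1)$-dominated. Comparing it with $W_{N+1}$ at $t=\phi=N+1-d$ gives
$$\alpha(N)>\beta(N+1).\tag{9}$$
The inequality is strict because $D(L)\to\infty$, the two waves having different means, and because infinitely many $c_L$ are positive.

By Lemma 1(ii), $\alpha(N)>0$ for large $N$. Take the least $N\ge d$ with $\alpha(N)>0$. If $N=d$, then $\beta(N)=h_d(0)<0$. If $N>d$, then $\beta(N)<\alpha(N-1)\le0$ by (9). So $N\in\mathcal N$. The upper bounds on $\mathcal N$ follow from Lemma 1(iii), Theorem 1 and item (i). ∎

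### F. Proof of Corollary 1

The sequence $g_0(k)=\sum_ik_ip_i^k$ is convex. For a single lag $z/(z-p)$, formula (5) is the solution of $h_N(j)=ph_N(j-1)+1$ on $(1:N)$ with $h_N(N)=-h_N(0)$. The general case follows by linearity.

Since $1+p^{N+2}-p(1+p^N)=(1-p)(1-p^{N+1})>0$, formula (5) gives $h_N(j)<h_{N+2}(j+1)$. Hence $\alpha(N)<\beta(N+2)$. So the nonempty interval $\mathcal N$ cannot contain both $N$ and $N+2$. ∎

### G. Auxiliary Results for Theorems 3 and 4

From here on, $g_0$ is convex. A slow trajectory satisfies
$$s(t+d)\,y(t)\le0\qquad(t\ge0).\tag{10}$$

**Lemma 4.** *Along a slow trajectory there are infinitely many runs, and from some time on each has length at least $d$. The running sum $X(t)=\sum_{i=1}^ts(i)$ is bounded for $t\ge0$.*

*Proof.* Suppose that $s=1$ at $d$ consecutive times $\ge-d$. By Lemma 1(ii), this run ends. Let $t_1\ge0$ be the first later time with $s(t_1)=-1$. Then $y(t_1-d)\ge0$. Lemma 1(i) gives $y>0$ on $(t_1-d+1:t_1-1)$, since in its exceptional case $y$ is positive anyway. So $s=-1$ on $(t_1:t_1+d-1)$. Symmetry and induction prove the first claim.

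Let $T$ be the time of a peak after which all runs have length at least $d$. The *truncation* $\tilde X$ at $T$ is the walk that equals $X$ for $t\ge T$ and has increments $1$ for $t\le T$. It is admissible, and its output $\tilde y$ satisfies
$$|y(t)-\tilde y(t)|\le2\sum_{k\ge t-T}g_0(k)\to0.\tag{11}$$

By Theorem 2(ii), we can choose $N\in\mathcal N$. Let $\theta:=\min\{\alpha(N),-\beta(N)\}>0$. Choose an extremum at a time $T_1\ge T$ such that $|y(t)-\tilde y(t)|<\theta$ for $t\ge T_1$. Subtract an integer constant so that all peaks of $\tilde X$ up to $T_1$ have height at most $N$ and all troughs up to $T_1$ have height at most $0$. Suppose that a later extremum violates these bounds, and take the first one.

- If it is a peak, let $t$ be the time at which its ascent has height $N+1-d$. Then $s(t+d)=1$, and (3) gives $\tilde y(t)\ge\alpha(N)\ge\theta$.
- If it is a trough at time $\sigma$, let $t:=\sigma+1-d$. Then $s(t+d)=1$ and $x:=\tilde X(t)\in(d:N-1)$. By (3) and Lemma 1(iii), $\tilde y(t)\ge h_N(2N-x)=-h_N(N-x)\ge-\beta(N)\ge\theta$.

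In both cases $y(t)>0$, contradicting (10). So $X$ is bounded above. The same argument applied to $-s$ bounds it below. ∎

**Lemma 5.** *Let $N\ge d$, and let $X$ be an admissible $N$-dominated walk with a tight pair starting at time $\sigma$. Suppose that $X$ is not a time shift of $W_N$ on all of $t\ge\sigma$. Then there is a time $t\ge\sigma-N$ at which the hypotheses of Lemma 2(ii) hold for some $\phi$, and such that $s(t+d)=1$, $s(t+2N+d)=-1$ and*
$$y(t)-y(t+2N)=\sum_{L\ge1}c_L\big(D(L)-D(L-2N)\big)\ge0.\tag{12}$$

*Proof.* Let $W$ be the shift of $W_N$ that has the same extremum at $\sigma$. By domination and admissibility, $X=W$ on $(\sigma-N:\sigma+N+d)$ if $\sigma$ is a peak, and on $(\sigma-d:\sigma+2N)$ if $\sigma$ is a trough. Extend this interval of agreement to the right as far as possible, up to a time $\rho$. Then $X=W$ on $(\rho-2N-d:\rho)$.

If $X$ stepped up after $\rho$ while $W$ stepped down, then $X$ would exceed $N$ or have a trough of positive height. So $X$ steps down and $W$ steps up.

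Put $t:=\rho+1-d-2N$. Then $s(t+2N+d)=-1$, and $s(t+d)=1$ by the periodicity of $W$. Moreover, $X=W$ on $(t-1:t+2N)$. So Lemma 2(ii) applies at $t$ and at $t+2N$ with the same $\phi$. If $D(L)$ is the sum belonging to $t$, then the sum belonging to $t+2N$ is $D(L-2N)$. Now (3) gives (12). ∎

### H. Proof of Theorem 3

For a zero-free oscillation, $s(t+d)y(t)<0$ for all $t$. By Theorem 1, $P\ge2qd$, so some run has length at least $d$. Thus $s$ is a slow trajectory. By Lemma 4 and the periodicity of $s$, the running sum $X$ is a periodic admissible walk.

Normalize $X$ so that its highest trough has height $0$, and let $N$ be the height of its highest peak. Then $N\ge d$, the walk is $N$-dominated, and it has tight peaks and tight troughs in every period.

Suppose that there is no tight pair. There is a tight peak $\sigma$ whose next tight extremum is a trough $\sigma'$. Since $s(\sigma)=s(\sigma'+1)=1$, both $y(\sigma-d)$ and $y(\sigma'+1-d)$ are negative. This contradicts Lemma 3.

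So a tight pair exists. If $X$ later departed from the triangular wave, Lemma 5 would give a time $t$ with $y(t)<0<y(t+2N)$, contradicting (12). By periodicity, $X$ is a shift of $W_N$ on all of $\mathbb Z$.

Since $s(t+d)y(t)<0$, the wave $\psi_N$ also solves (1) with $\chi_0=0$, so $N\in\mathcal N$. The remaining claims follow from Lemma 1(iii) and Theorem 2(ii). ∎

### I. Proof of Theorem 4

By Lemma 4, the heights of the peaks and troughs of $X$ are bounded integers. Normalize $X$ so that the upper limit of the trough heights is $0$, and let $N\ge d$ be the upper limit of the peak heights. The truncation $\tilde X$ at a sufficiently late peak is $N$-dominated. It has infinitely many tight peaks and infinitely many tight troughs.

Suppose that there are only finitely many tight pairs. Truncating later, we may assume that there are none. Lemma 3 then gives arbitrarily late times $t,t'$ with
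$$s(t+d)=s(t'+d)=1,\qquad\tilde y(t)+\tilde y(t')\ge c_{N-d+1}>0.$$
This contradicts (10) and (11). So there are infinitely many tight pairs.

Suppose now that $X$ is not eventually a shift of $W_N$. Lemma 5, applied to $\tilde X$, gives times $t_i\to\infty$ with sums $D_i$. By (10), $y(t_i)\le0\le y(t_i+2N)$. Passing to a subsequence, we may assume that all $t_i$ have the same phase $\phi$. By (11) and (12),
$$0\le\sum_{L\ge1}c_L\big(D_i(L)-D_i(L-2N)\big)\le y(t_i)+o(1)\le o(1).$$
Hence $y(t_i)\to0$.

The differences $D_i(L)-D_i(L-2N)$ are nonnegative integers, and every $c_L$ is positive. So for each fixed $L$, the difference vanishes for large $i$. Since $D_i(L)=0$ for $L\le0$, induction shows that for each fixed $L$ we have $D_i(L)=0$ for large $i$.

Consequently, for each fixed $k\ge0$, we have $s(t_i-k)=\psi_N(\phi-k)$ for large $i$. By the summability of $g_0$, it follows that $y(t_i-k)\to h_N(\phi-k)$. Taking $k=0$ gives $h_N(\phi)=0$. Passing to the limit in (10) at the times $t_i-k$ with $k\ge d$, and using periodicity, gives
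$$\psi_N(j+d)\,h_N(j)\le0\qquad\text{for all }j.\tag{13}$$

In particular, $\beta(N)\le0\le\alpha(N)$. By Lemma 1(ii), the first inequality forces $N\le d+P_s-1$. Condition (6) then gives $N\in\mathcal N$. By Lemma 1(iii), $h_N$ has no zero, which contradicts $h_N(\phi)=0$.

Therefore $s(t)=\psi_N(t-\tau)$ for some $\tau$ and all large $t$, and $y(t)-h_N(t-\tau)\to0$. Passing to the limit in (10) gives (13) again, so $N\in\mathcal N$. ∎
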